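# Matching Torque Bounds for Constrained Adaptive Tracking of Euler–Lagrange Systems with a Speed Margin

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines, up to constant factors, the worst-case torque needed to keep an uncertain Euler–Lagrange (E–L) system within distance $\phi$ of a reference of speed at most $v$. The feasibility condition of Ghosh and Bhasin grows linearly with the Coriolis bound $k_v$. For plants with $m$ unknown parameters and inertia at most $k_{m_2}$, we show that the true order as $k_v\to\infty$ is
$$\frac{m\,k_{m_2}v^2}{\phi}\cdot\frac{\log k_v}{\log\log k_v}$$
for every fixed positive disturbance bound, and $m k_{m_2}v^2/\phi$ without disturbances. We assume at least two degrees of freedom, $m\ge3$, exact state measurements, a start from rest on the reference, and a speed limit above $\sqrt\kappa\,v$, where $\kappa>1$ is the ratio of the inertia bounds. The constants depend only on $\kappa$ and the relative speed limit. The upper bound follows from a new offline feasibility condition for time-varying envelopes. The lower bound holds for every deterministic causal controller.

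## I. Introduction

### A. Motivation

A feasibility condition tells a designer in advance whether an actuator can enforce given position and velocity envelopes. When a sufficient condition fails, either the actuator is too weak or the condition is too cautious. Telling these cases apart requires a lower bound that applies to all controllers.

### B. State of the Art: Feasibility Conditions

Ghosh and Bhasin [1] study linearly parameterized E–L systems with time-varying state and input envelopes. Their condition C1 asks the input envelope to dominate the inertial, Coriolis, gravitational and frictional forces. In particular, it contains a term proportional to $k_vv^2$.

Conditions for saturated funnel control [2] and approximation-free prescribed performance control [3] also ask the input to dominate the drift. Dong, Guo and Berger [4] compute the exact minimal input for a scalar plant whose drift is an arbitrary bounded function. In that setting the full drift bound must be paid. In none of these conditions does learning the parameters lower the growth of the torque with the drift bound.

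### C. What if the Coriolis force is not cancelled?

Along a geodesic of the inertia metric, the Coriolis force needs no compensation. A controller that knows the inertia can therefore follow the reference by short rest-to-rest geodesic moves. Retiming a path to respect torque limits and joining motions at rest are classical ideas [5], [6].

An adaptive controller does not know the geodesics. Whenever its model proves wrong, it must stop and plan again, and it falls behind the reference. The number of such stops turns out to determine the necessary torque.

### D. State of the Art: Adaptation with Finitely Many Corrections

Adaptive schemes with finitely many corrections go back to Yakubovich [7]. Ho, Le, Doyle and Yue [8] combine a robust controller with a model consistent with the data, and bound the number of times a specification is violated. Our controller has a similar architecture, but must never violate its constraints.

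We also use the momentum residual of De Luca and Mattone [9] and the centroid rule of Levin and Newman [10], [11]. Hiding a parameter error inside a bounded disturbance is familiar from worst-case identification [12]. The new ingredient is a family of inertia matrices in which each digit of a parameter delays every controller.

### E. Contribution

1. We give a sufficient feasibility condition for time-varying envelopes, assuming a start from rest and a speed margin. It is logarithmic in $k_v$, and free of $k_v$ without disturbances (Theorem 1).
2. We prove a lower bound for all deterministic causal controllers. It requires at least two degrees of freedom, $m\ge3$ and $\kappa>1$, and allows any finite speed limit above $v$ (Theorem 2).
3. For constant envelopes, under both sets of hypotheses and a bound on the reference acceleration, we obtain the minimal torque up to constants, uniformly in $m$, $k_v$, the tolerance and the disturbance bound (Theorem 3).

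### F. Notation

We write $\|\cdot\|$ for the Euclidean norm and its operator norm. Logarithms are natural, and $\log_+=\max\{\log,0\}$. A quotient with denominator $\log(2+U/\bar d)$ is read as zero when $\bar d=0$.

## II. Problem Formulation

Consider the plant
$$M_\theta(q)\ddot q+V_\theta(q,\dot q)\dot q+G_\theta(q)+F_\theta(\dot q)=\tau+d,\qquad q\in\mathbb R^n. \tag{1}$$
The disturbance is measurable, with $\|d(t)\|\le\bar d$. The inertia $M_\theta$ is smooth and symmetric, and $G_\theta,F_\theta$ are locally Lipschitz. We use the usual structural properties, as in [1], in the following form.

**Property 1.** $V_\theta$ is the Christoffel matrix of $M_\theta$. In particular, $\dot M_\theta=V_\theta+V_\theta^\top$.

**Property 2.** $M_\theta,G_\theta,F_\theta$ are known functions, linear in $\theta\in\mathbb R^m$. The left side of (1) is written $Y(q,\dot q,\ddot q)\theta$.

**Property 3.** The unknown $\theta$ lies in a known compact convex set $\Theta$, on all of which
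$$k_{m_1}I\preceq M_\theta\preceq k_{m_2}I,\quad \|V_\theta\|\le k_v\|\dot q\|,\quad \|G_\theta\|\le k_g,\quad \|F_\theta\|\le k_{f_1}+k_{f_2}\|\dot q\|, \tag{2}$$
with $k_{m_1}>0$.

We call $(Y,\Theta)$ a *model*. The inequalities (2) are convex in $\theta$. Hence the parameters of norm at most $\bar\theta$ that satisfy them, which is the prior information in [1], form an admissible $\Theta$.

Let $q_d$ be a reference with $\|\dot q_d(t)\|\le\phi_{\dot q_d}(t)$, and put $e=q-q_d$. The envelopes below are positive, bounded and $C^1$.

**State constraints:**
$$\|e(t)\|<\phi_e(t),\qquad \|\dot q(t)\|<\phi_{\dot q}(t)\qquad\forall t\ge0. \tag{3}$$

**Input constraint:**
$$\|\tau(t)\|\le\phi_\tau(t)\qquad\forall t\ge0. \tag{4}$$

We set
$$\kappa=k_{m_2}/k_{m_1},\quad \bar v=\sup\phi_{\dot q},\quad \bar\tau=\sup\phi_\tau,\quad k_0=k_g+k_{f_1}+k_{f_2}\bar v.$$

**Definition 1.** A *policy* is a deterministic rule that selects $\tau(t)$ from the history of $(q,\dot q)$ on $[0,t]$. It may use the model, the bounds, the envelopes and the entire reference. It is *feasible* if, for every $\theta\in\Theta$ and every admissible $d$, the closed loop has a solution on $[0,\infty)$ that is unique on each interval $[0,t]$ and satisfies (3)–(4).

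**Remark 1.** With $\phi_e=\phi_q-\phi_{q_d}$, the constraints (3) imply the position and velocity constraints of [1]. We do not impose the auxiliary bound on $\dot e$ used there. Imposing it would preserve the lower bound of Theorem 2.

## III. Proposed Methodology

**Assumption 1.** $\dot q(0)=0$ and $\|e(0)\|\le\phi_e(0)/2$.

**Assumption 2.** There are a positive $C^1$ function $u$ and constants $\epsilon\in(0,1]$, $K\ge1$ and $\Delta>0$, with $\Delta\ge26\bar d$, such that for all $t\ge0$
$$\phi_{\dot q_d}+|\dot\phi_e|\le u\le\frac{\phi_{\dot q}}{(1+\epsilon)\sqrt\kappa}, \tag{5}$$
$$\Psi:=\frac{Kk_{m_2}u^2}{\phi_e}\ \ge\ k_0+\Delta+k_{m_2}|\dot u|. \tag{6}$$

Here $u$ is the intended travel speed, and (5) is the speed margin. The constant $\Delta$ is the largest model error that the controller compensates without stopping. Put
$$\xi=\frac{\epsilon}{10},\qquad\delta=\frac{\xi}{16\sqrt\kappa},\qquad C_\epsilon=\frac6{\xi\delta}=\frac{9600\sqrt\kappa}{\epsilon^2}.$$

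### A. Geodesic Planning

The controller works in cycles. Cycle $k$ starts from rest at time $t_k$ with an estimate $\hat\theta\in\Theta$. A hat denotes evaluation at $\hat\theta$. Let $u_k,\phi_k,\Psi_k$ be the values of $u,\phi_e,\Psi$ at $t_k$, and set
$$T=\frac{\delta\phi_k}{Ku_k}=\frac{\delta k_{m_2}u_k}{\Psi_k}.$$

The target $q^+$ lies on the segment from $q(t_k)$ to $q_d(t_k)$, at distance $\min\{\|e(t_k)\|,(1+2\xi)u_kT\}$ from $q(t_k)$. The metric $\hat M$ is complete by (2). So a minimizing unit-speed geodesic $\gamma$ joins $q(t_k)$ to $q^+$, and its length is at most $(1+2\xi)\sqrt{k_{m_2}}\,u_kT$.

Let $q^*=\gamma(s(t))$ traverse it from rest to rest in time $T$, with a trapezoidal speed profile whose two ramps each last $\xi T$. By the geodesic equation,
$$\tau^*:=\hat M(q^*)\ddot q^*+\hat V(q^*,\dot q^*)\dot q^*=\ddot s\,\hat M\gamma'.$$
Since $\|\hat M\gamma'\|\le\sqrt{k_{m_2}}$ and $(1+2\xi)/(1-\xi)\le1+4\xi$,
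$$\dot s\le(1+4\xi)\sqrt{k_{m_2}}\,u_k,\qquad\|\tau^*\|\le\frac{2\Psi_k}{\xi\delta},\qquad\int\|\tau^*\|\,dt\le4k_{m_2}u_k. \tag{7}$$

### B. Bounded Control Design

Each cycle consists of a move followed by braking. During the move, apply
$$\tau=\tau^*+\hat G(q)+\hat F(\dot q)-\rho,\qquad\rho=\frac{\hat M(q)\dot q-z}{h},\qquad\dot z=\tau^*+\hat V(q,\dot q)^\top\dot q, \tag{8}$$
with $z(t_k)=0$. Properties 1 and 2 give
$$h\dot\rho+\rho=Y\hat\theta-\tau,\qquad\rho(t_k)=0. \tag{9}$$
The move is *aborted* as soon as $\|\rho\|=\Delta$. Otherwise it is *completed* at time $t_k+T$.

To choose $h>0$, note that
$$\dot q=\hat M^{-1}(z+h\rho),\qquad \dot z=\tau^*+\hat V^\top\dot q.$$
With $h\rho$ replaced by zero, this system has the solution $(q^*,\hat M\dot q^*)$. During the move, $\|h\rho\|\le h\Delta$. By Grönwall's inequality, a sufficiently small $h$ therefore ensures
$$\|\dot q-\dot q^*\|\le\delta u_k\quad\text{throughout the move}. \tag{10}$$
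This choice depends only on $\hat M$, the plan and the design constants. The controller makes it at the start of each cycle.

After the move, whether aborted or completed, apply
$$\tau=-\frac{3\Psi_k}{\delta}\frac{\dot q}{\|\dot q\|} \tag{11}$$
until $\dot q=0$. That instant is $t_{k+1}$.

**Lemma 1 (One cycle).** *Under Assumption 2, a cycle lasts at most $2T$. Throughout it,*
$$\|\dot q\|\le(1+5\xi)\sqrt\kappa\,u_k<\phi_{\dot q}(t),\qquad\|\tau\|\le C_\epsilon\Psi(t).$$
*If the move is completed, then $t_{k+1}-t_k\le(1+\delta)T$ and $\|q(t_{k+1})-q^+\|\le2\delta u_kT$.*

*Proof. Step 1 (envelopes).* While $u\le2u_k$ and $\phi_e\ge\phi_k/2$, (5) and (6) give $|\dot u|\le8\Psi_k/k_{m_2}$ and $|\dot\phi_e|\le2u_k$. By continuity, on $[t_k,t_k+2T]$,
$$|u-u_k|\le\xi u_k,\qquad|\phi_e-\phi_k|\le\xi\phi_k,\qquad\Psi\ge\Psi_k/2. \tag{12}$$
Both (8) and (11) have norm at most $3\Psi_k/(\xi\delta)$, which is at most $C_\epsilon\Psi$ on this interval.

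*Step 2 (move).* Let $W=(\dot q^\top M_\theta\dot q)^{1/2}$, with the true inertia. Then
$$\tfrac12W^2=\int\dot q^{*\top}\tau^*+\int(\dot q-\dot q^*)^\top\tau^*+\int\dot q^\top(\hat G+\hat F-G_\theta-F_\theta-\rho+d).$$
The first integral equals $\dot s^2/2$. The second is at most $4\delta k_{m_2}u_k^2$ by (7) and (10). In the third, $\|\dot q\|\le2\sqrt\kappa u_k$ and the bracket has norm at most $2\Psi_k$. So the third integral is at most $4\sqrt\kappa\,\delta k_{m_2}u_k^2$. Hence
$$W^2\le\big((1+4\xi)^2+\xi\big)k_{m_2}u_k^2\le(1+5\xi)^2k_{m_2}u_k^2.$$

*Step 3 (braking).* Since $k_0+\bar d\le\Psi_k$, we have $W\dot W\le-(2\Psi_k/\delta)\|\dot q\|$, and therefore
$$\dot W\le-2\sqrt{k_{m_2}}\,u_k/T.$$
Thus $W$ decreases to zero within time $T$. The speed bound follows from $\|\dot q\|\le W/\sqrt{k_{m_1}}$, (5), (12) and $1+5\xi<(1+10\xi)(1-\xi)$.

After a completed move, (10) gives $\|q-q^+\|\le\delta u_kT$ and $W\le\delta\sqrt{k_{m_2}}u_k$. Braking then takes at most $\delta T$, at speed at most $\sqrt\kappa\delta u_k\le u_k$. This proves the last assertion. ∎

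### C. Centroid-Based Adaptive Law

The controller keeps a convex set $S$, initially $\Theta$. The estimate $\hat\theta$ is the centroid of $S$ in its affine hull. If a move is aborted at time $t_a$, define the affine function
$$g(\theta')=\frac{\rho(t_a)^\top}{\Delta h}\int_{t_k}^{t_a}\exp\Big(-\frac{t_a-t}{h}\Big)(Y\theta'-\tau)\,dt,$$
and update
$$S\leftarrow\{\theta'\in S:\ |g(\theta')|\le2\bar d\}. \tag{13}$$
Integration by parts removes $\ddot q$ from $g$, so no acceleration measurement is needed.

**Lemma 2 (Number of aborted moves).** *Suppose Assumption 2 holds and $\phi_\tau\ge C_\epsilon\Psi$. Let $R=4\kappa(\bar\tau+k_v\bar v^2)$. Over all time, the number of aborted moves is at most*
$$N=\begin{cases}m,&\bar d=0,\\[1mm] m\,\dfrac{\log(2R/\bar d)}{\log\big(\Delta/(13\bar d)\big)},&\bar d>0.\end{cases} \tag{14}$$

*Proof.* Lemma 1 and $k_0+\bar d\le\bar\tau$ give $\|\ddot q\|\le(2\bar\tau+k_v\bar v^2)/k_{m_1}$. Hence $\|Y\theta'-\tau\|\le R$ for all $\theta'\in\Theta$. Together with (9) and $Y\theta-\tau=d$, this gives
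$$g(\hat\theta)=\Delta,\qquad|g(\theta)|\le\bar d,\qquad|g|\le R\ \text{ on }\Theta. \tag{15}$$
In particular, the true $\theta$ is never removed. If $\bar d=0$, each update intersects $S$ with a hyperplane that misses $\hat\theta\in S$. The dimension of $S$ drops, which can happen at most $m$ times.

Let $\bar d>0$, and measure volume in the affine hull of $\Theta$. By (15), $S$ always contains $\theta+\frac{\bar d}{2R}(\Theta-\theta)$. So
$$\operatorname{vol}S\ge\big(\bar d/(2R)\big)^m\operatorname{vol}\Theta. \tag{16}$$

We use the following theorem [13]. In a convex body of dimension $j$, every hyperplane section has volume at most $(1+1/j)^{j-1}<3$ times that of the parallel section through the centroid.

Let $A$ be the density of $\Delta-g(X)$, with $X$ uniform on $S$ before the update. The theorem gives $A\le3A(0)$, and $A$ is log-concave by the Brunn–Minkowski inequality. For $s>0$ we thus have $A\ge\min\{A(0),A(s)\}\ge A(s)/3$ on $[0,s]$. Hence $A(s)\le3/s$. The fraction of the volume kept by (13) is therefore at most
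$$\frac{12\bar d}{\Delta-2\bar d}\le\frac{13\bar d}{\Delta}.$$
Comparison with (16) gives (14). ∎

**Theorem 1.** *For the plant (1) under Assumptions 1 and 2, the policy (8), (11), (13) is feasible if the following condition holds.*

**C2:** *With $N$ given by (14),*
$$K\ge N+1\qquad\text{and}\qquad\phi_\tau(t)\ge C_\epsilon\frac{Kk_{m_2}u(t)^2}{\phi_e(t)}\quad\forall t\ge0.$$

*Proof.* In each phase the closed loop is locally Lipschitz in the state, up to the stopping instant in the case of braking. Its solution is unique and bounded. Only finitely many moves are aborted, and $T$ is bounded below on bounded time intervals. The cycles therefore cover $[0,\infty)$. Lemma 1 gives the speed and input constraints.

Put $\chi=\|e\|/\phi_e$ and $\chi_k=\chi(t_k)$. While $\chi\le1$, Lemma 1 and (12) give
$$|\dot\chi|\le\frac{\|\dot q\|+u}{\phi_e}\le\frac{3\sqrt\kappa\,u_k}{\phi_k}\quad\text{a.e.}$$
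So during any cycle $\chi$ changes by at most $6\sqrt\kappa\delta/K\le1/(8K)$.

Consider a cycle with a completed move and $\chi_k\le1$. If $\|e(t_k)\|<(1+2\xi)u_kT$, then $\chi_k<2\delta$, so $\chi_{k+1}\le1/2$. Otherwise, Lemma 1, (5) and (12) yield
$$\|e(t_{k+1})\|-\chi_k\phi_e(t_{k+1})\le-(1+2\xi-2\delta)u_kT+\int_{t_k}^{t_{k+1}}u\,dt\le(4\delta-\xi)u_kT<0.$$
In either case $\max\{\chi_k,1/2\}$ does not increase. It increases by at most $1/(8K)$ in each of the at most $N$ other cycles. By induction,
$$\chi(t)\le\frac12+\frac{N+1}{8K}\le\frac58\qquad\forall t\ge0.\qquad∎$$

**Remark 2.** C2 can be checked offline from the bounds alone. It does not involve the size of $\Theta$, and $k_v$ enters only through the logarithm in (14). If $\theta$ is known, then $\|\rho\|\le\bar d<\Delta$ and no move is aborted, so the theorem holds with $N=0$.

## IV. Designing a Worst-Case Plant

We now show that no policy avoids the delays counted in Lemma 2. The plant contains a sequence of thin gates across the direction of travel. Each gate has a lateral offset that encodes one digit of a parameter. For a suitable value of that digit, the gate turns an incoming motion almost sideways. The disturbance conceals the later digits.

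Throughout this section, $m\ge3$, $\kappa>1$, the reference speed is $v$, the speed is limited by a constant $\bar v>v$, and the torque is limited by a constant $U>0$. Choose units so that $v=1$ and $\sqrt{k_{m_1}k_{m_2}}=1$. All constants depend only on $\kappa$ and $\bar v$.

We work in the plane, with $q=(x,y)$ and $G=F=0$. For $n>2$, append decoupled coordinates of unit inertia.

### A. A Periodic Deflector

Let $\mathcal W=\{w\in\mathbb R^2:\|w\|\le\bar v,\ w_x\ge1/8\}$.

**Lemma 3 (Deflector).** *There are $P>0$, $\eta\in(0,1/16]$ and a smooth function $f(x,y)$ such that:*

1. *$f$ is $P$-periodic in $y$, vanishes outside $1/3\le x\le2/3$, and satisfies $|f|\le\frac14\log\kappa$.*
2. *For every $w\in\mathcal W$ there is a height $y_w$ with the following property. Consider any motion with inertia $\exp(2f)I$ and force of norm at most $\eta$. If it starts on $x=0$, within $\eta$ of $y_w+P\mathbb Z$, with velocity within $\eta$ of $w$, then it reaches $x=1$, and $\eta\le\dot x\le1/8$ at its first arrival.*

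*Proof. Step 1 (one velocity).* Fix $w\in\mathcal W$. Choose a smooth function $\gamma$ with $\gamma(0)=0$, with slope $w_y/w_x$ for $x\le1/3$, and with slope $16\bar v$ for $x\ge2/3$. Let $\psi$ be smooth and supported in $(-1,1)$, with $\psi(0)=0$ and $\psi'(0)=1$. Set
$$f_w(x,y)=\frac{\gamma''(x)}{(1+\gamma'(x)^2)^2}\;\omega\,\psi\Big(\frac{y-\gamma(x)}{\omega}\Big),$$
where $\omega\in(0,1)$ is small enough that $|f_w|\le\frac14\log\kappa$. The equation of motion is
$$\ddot q=\|\dot q\|^2\nabla f_w-2(\nabla f_w^\top\dot q)\dot q+\exp(-2f_w)\tau.$$

On the graph of $\gamma$, the gradient $\nabla f_w$ equals the curvature vector of the graph. Traversing the graph at constant Euclidean speed $\|w\|$ is therefore an unforced motion. It has $\dot x>0$ throughout, and $\dot x<1/16$ for $x\ge2/3$.

By Grönwall's inequality there is $\eta_w>0$ with the following property. Suppose the initial height and the force are at most $\eta_w$ in norm, and the initial velocity is within $2\eta_w$ of $w$. Then the motion keeps $\dot x>0$, stays in the band $|y-\gamma(x)|<1$ until $x=1$, and arrives there with $\eta_w\le\dot x\le1/8$.

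*Step 2 (all velocities).* Cover the compact set $\mathcal W$ by finitely many balls with centres $w_i$ and radii $\eta_{w_i}$. Translate the corresponding bands over $0\le x\le1$ vertically until they are disjoint. Add the translated functions $f_{w_i}$, and repeat the sum with a period $P$ larger than the total height of the arrangement. Take $\eta=\min\{1/16,\min_i\eta_{w_i}\}$. For $w$ in the $i$th ball, let $y_w$ be the entry height of the $i$th translated graph. ∎

### B. Encoding Digits in the Inertia

Fix a smooth step $\beta$, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. For a large number $\Lambda$, specified below, define three lengths:
$$\lambda=\frac1{U\Lambda},\qquad L=\frac{c_1}{U\sqrt\Lambda},\qquad D=\frac{\eta}{8U},\qquad\text{where } c_1^2=\frac{\eta}{512(1+8\bar v)}. \tag{17}$$

Let $p=\lfloor(m-1)/2\rfloor\ge m/4$. There are $p$ scalar unknowns $\vartheta_i\in[0,1]$, each carrying $J$ digits in base $B$. If $\bar d=0$, set $B=\lceil2+P/\eta\rceil$ and $J=1$. If $\bar d>0$, set
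$$B=\Big\lceil2+\frac P\eta+\frac{C_1U}{\bar d}\Big\rceil,\qquad J=1+\Big\lfloor\frac{\log\Lambda}{4\log B}\Big\rfloor, \tag{18}$$
where $C_1$ is the constant in the proof of Lemma 4. In both cases $B^{J-1}\le\Lambda^{1/4}$.

Put $Q=pJ$ and $x_j=j(L+\lambda+D)$. For $1\le i\le p$ and $1\le l\le J$, gate number $j=(i-1)J+l$ has the offset
$$\zeta_j=\lambda PB^{l-1}\vartheta_i.$$
The strip $x_j\le x\le x_{j+1}$ has three consecutive parts.

1. A *shear zone* of width $L$, with kinetic energy
$$\tfrac12\dot x^2+\tfrac12\big(\dot y-\sigma(x)\dot x\big)^2,\qquad\sigma(x)=\frac{\zeta_j}{L}\beta'\Big(\frac{x-x_j}{L}\Big).$$
2. A *deflector* of width $\lambda$, with $M=\exp\big(2f\big(\tfrac{x-x_j-L}{\lambda},\tfrac y\lambda\big)\big)I$.
3. A *corridor* of width $D$, with $M=I$.

Outside these $Q$ strips, $M=I$. The resulting inertia is smooth and linear in
$$\theta=(1,\vartheta_1,\vartheta_1^2,\dots,\vartheta_p,\vartheta_p^2).$$
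If $m$ is even, add one unused parameter. Let $\Theta$ be the convex hull of these vectors.

Since $|\zeta_j|\le\lambda P\Lambda^{1/4}$, there is a constant $\Lambda_0$ such that $\Lambda\ge\Lambda_0$ implies
$$\lambda\le L\le D/4,\qquad32UL\le\eta,\qquad|\sigma|\le\min\{1,\kappa^{1/4}-1\},\qquad|\sigma'|\le1/\lambda. \tag{19}$$
In a shear zone the eigenvalues of $M$ lie between $(1+|\sigma|)^{-2}$ and $(1+|\sigma|)^2$. With Lemma 3, this gives $\kappa^{-1/2}I\preceq M\preceq\kappa^{1/2}I$ everywhere.

The first derivatives of $M$ are $O(1/\lambda)$. Hence $\|V_\theta\|\le C_0\|\dot q\|/\lambda$, with $C_0\ge1$ depending only on $f$. We now fix
$$\Lambda=\frac{k_v}{C_0U}. \tag{20}$$
If $k_v/U\ge C_0\Lambda_0$, then (19) holds and $C_0/\lambda=k_v$. By convexity, (2) holds on all of $\Theta$. We assume this inequality for the rest of the section.

In a shear zone, the undisturbed equations are
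$$\ddot y-\sigma\ddot x-\sigma'\dot x^2=\tau_y,\qquad\ddot x-\sigma\tau_y=\tau_x. \tag{21}$$
So in the coordinates $(x,\tilde y)$, where $\tilde y=y-\zeta_j\beta((x-x_j)/L)$, the acceleration is $(\tau_x+\sigma\tau_y,\tau_y)$. Its norm is at most $2U$.

Given digits $b_1,\dots,b_Q\in\{0,\dots,B-1\}$, put
$$\vartheta_i=\sum_{l=1}^Jb_{(i-1)J+l}B^{-l}.$$
Let $\theta^j$ be the parameter obtained by keeping the first $j$ digits and setting the rest to zero. Under $\theta^j$,
$$\zeta_j\equiv\lambda Pb_j/B\pmod{\lambda P}. \tag{22}$$

**Lemma 4 (Later digits can be concealed).** *Suppose a motion stays in $x\le x_{j+1}$, satisfies $\|\dot q\|\le\bar v$ and $\|\tau\|\le U$, and solves (1) for $\theta^j$ with $d=0$. Let $j'\ge j$, with any choice of the later digits. Then the same motion and torque solve (1) for $\theta^{j'}$ with a disturbance of norm at most $\bar d$.*

*Proof.* If $\bar d=0$, then $J=1$ and the two inertias agree on $x\le x_{j+1}$.

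Let $\bar d>0$ and $j=(i-1)J+l\ge1$; the case $j=0$ is immediate. The later digits leave $\vartheta_1,\dots,\vartheta_{i-1}$ unchanged and change $\vartheta_i$ by at most $B^{-l}$. So each of $\zeta_1,\dots,\zeta_j$ changes by at most $\lambda P/B$.

Let $\tilde\sigma$ be the resulting change in $\sigma$. Using $\lambda\le L$ and $\lambda/L^2=U/c_1^2$,
$$|\tilde\sigma|\le\frac{P\|\beta'\|_\infty}{B},\qquad|\tilde\sigma'|\le\frac{P\|\beta''\|_\infty U}{c_1^2B}.$$
The required disturbance vanishes outside the shear zones. Inside them, (21) gives
$$d_y=-\tilde\sigma\ddot x-\tilde\sigma'\dot x^2,\qquad d_x=-\tilde\sigma\tau_y-(\sigma+\tilde\sigma)d_y.$$
Since $|\ddot x|\le2U$ and $|\sigma+\tilde\sigma|\le1$, we get $\|d\|\le C_1U/B$, where $C_1$ depends only on $P,\beta,c_1,\bar v$. By (18), this is at most $\bar d$. ∎

### C. Lower Bound for Every Policy

We state the result in the original units.

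**Theorem 2.** *Let $n\ge2$, $m\ge3$, $\kappa>1$ and $\bar v>v>0$. There is $c\in(0,1)$, depending only on $\kappa$ and $\bar v/v$, for which the following holds.*

*Let $\phi,a>0$, $\bar d\ge0$ and $0<U\le ck_vv^2$. There are a model with $m$ parameters, without gravity or friction, and a smooth bounded reference with*
$$\dot q_d(0)=0,\qquad\|\dot q_d\|\le v,\qquad\|\ddot q_d\|\le a, \tag{23}$$
*with this property. If some policy is feasible from $q(0)=q_d(0)$, $\dot q(0)=0$, for envelopes $\phi_e\le\phi$, $\phi_{\dot q}\le\bar v$ and $\phi_\tau\le U$, then*
$$U\ge c\,\frac{mk_{m_2}v^2}{\phi}\left(1+\frac{\log(k_vv^2/U)}{\log(2+U/\bar d)}\right). \tag{24}$$

*Proof.* Use the normalized model above, and require $c\le\min\{(C_0\Lambda_0)^{-1},C_0^{-2}\}$. Let $q_d=(x_d,0)$ accelerate gently from rest, cross $[x_0-\phi,x_{Q+1}+\phi]$ at unit speed, and stop gently. Fix a feasible policy. In this proof, $t_j$ is the first time at which $x=x_j$.

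*Step 1 (choosing the digits one at a time).* We construct a motion under the policy that solves the undisturbed plant $\theta^0$ on $[0,t_1]$, and the undisturbed plant $\theta^j$ on $[t_j,t_{j+1}]$ for $1\le j\le Q$.

The first piece exists by feasibility. Suppose the motion has been constructed up to $t_j$, and choose any digit $b_j$. By Lemma 4, applied to each earlier piece, the entire history solves the plant $\theta^j$ with an admissible disturbance. Extend this disturbance by zero.

By feasibility, the closed-loop solution for these data coincides with the history, continues for all time and satisfies the constraints. It must reach $x_{j+1}$, because the reference reaches $x_{j+1}+\phi$. Thus $b_j$ may be chosen after seeing the state at $t_j$.

*Step 2 (slow arrival).* Suppose $\dot x(t_j)<1/8$, and take $b_j=0$. The motion has just crossed the flat strip $[x_j-D,x_j]$, where $|\ddot x|\le U$. If its last crossing took less than $4D$, then throughout that crossing
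$$\dot x\le1/8+4UD=1/8+\eta/2<1/4.$$
It would then cover less than $D$, a contradiction. Hence $t_j-t_{j-1}\ge4D$.

*Step 3 (fast arrival).* Otherwise $w=\dot q(t_j)\in\mathcal W$. In the coordinates $(x,\tilde y)$, the velocity changes by at most $32UL\le\eta\le1/16$ in time $16L$. So, whichever digit is chosen, the shear zone is crossed within time $16L$, and the exit velocity is within $\eta$ of $w$.

In these coordinates the position differs from uniform motion by at most $256UL^2$. By (17), the exit height $y_{\rm out}$ therefore satisfies
$$\Big|y_{\rm out}-y(t_j)-L\frac{w_y}{w_x}-\zeta_j\Big|\le256(1+8\bar v)UL^2=\frac{\eta\lambda}2.$$
By (22) and $B\ge P/\eta$, we can choose $b_j$ so that $y(t_j)+Lw_y/w_x+\zeta_j$ is within $\eta\lambda/2$ of $\lambda(y_w+P\mathbb Z)$.

Now rescale space and time by $\lambda$. Velocities are unchanged, and the force bound becomes $\lambda U\le\eta$. By Lemma 3, whatever torque is applied, the motion enters the corridor with $\eta\le\dot x\le1/8$.

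For the next $4D$ units of time, as long as it is in the corridor, $\eta/2\le\dot x<1/4$. It can neither turn back nor finish the crossing. Hence $t_{j+1}-t_j\ge4D$.

*Step 4 (accumulated lag).* In both cases $t_{j+1}-t_{j-1}\ge4D$, whereas $x_{j+1}-x_{j-1}\le3D$ by (19). So $x_d-x$ grows by at least $D$ on $[t_{j-1},t_{j+1}]$. Summing over odd $j\le Q$ and using $|x_d-x|<\phi$ gives $QD/2<2\phi$. Equivalently,
$$U>\frac{\eta Q}{32\phi}\ge\frac{\eta\,mJ}{128\,\phi}.$$

This proves (24) for $\bar d=0$. For $\bar d>0$, (18) and (20) give
$$J\ge\frac12\Big(1+\frac{\log\Lambda}{4\log B}\Big),\qquad\log\Lambda\ge\frac12\log\frac{k_v}U,\qquad\log B\le C_2\log\Big(2+\frac U{\bar d}\Big)$$
for a constant $C_2$. Decreasing $c$ and restoring the units yields (24). ∎

## V. The Minimal Torque

Take constant envelopes $\phi_e\equiv\phi$ and $\phi_{\dot q}\equiv\bar v$, and start at rest at $q_d(0)$. Let $U^*$ be the infimum of all $U$ such that $\phi_\tau\equiv U$ admits a feasible policy for every $m$-parameter model satisfying (2) and every bounded $C^2$ reference satisfying (23). No valid feasibility condition that uses only these data can accept a torque below $U^*$.

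For $k_v>0$, define
$$U_v=k_vv^2,\qquad U_0=\frac{mk_{m_2}v^2}{\phi},\qquad\Phi(U)=U_0\left(1+\frac{\log_+(U_v/U)}{\log(2+U/\bar d)}\right).$$
The function $\Phi$ is continuous, nonincreasing and at least $U_0$ on $(0,\infty)$. It therefore has a unique fixed point $U_1\ge U_0$.

**Theorem 3.** *Let $n\ge2$, $m\ge3$, $\kappa>1$, $\bar v>\sqrt\kappa\,v$ and $0<k_{m_2}a\le U_v$. Then*
$$U^*\asymp k_0+\bar d+\min\{U_v,U_1\},$$
*where $\asymp$ denotes equality up to positive factors depending only on $\kappa$ and $\bar v/v$.*

*Proof. Step 1 (lower bound).* Let $U>U^*$. By Theorem 2, either $U>cU_v$ or $U\ge c\Phi(U)$. Since $\Phi(U)\ge U_1$ whenever $U\le U_1$, we obtain $U\ge c\min\{U_v,U_1\}$.

Next take a constant inertia, with constant gravity and disturbance of norms $k_g$ and $\bar d$ opposing the motion, and friction
$$F=k_{f_1}\frac{\dot q}{\max\{\bar v,\|\dot q\|\}}+k_{f_2}\dot q.$$
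Average (1) over longer and longer straight cruises of the reference at speed $v$. By (3), the mean acceleration tends to zero and the mean velocity tends to that of the reference. Hence $U\ge(v/\bar v)(k_0+\bar d)$.

*Step 2 (upper bound in terms of $U_v$).* This is the standard high-gain argument. Let $U>2U_v+k_0+\bar d$ and $r=\dot e+e$. Apply $\tau=-Ur/\max\{\|r\|,\omega\}$, with $\omega>0$ small. Then
$$\tfrac{d}{dt}\tfrac12r^\top M_\theta r=r^\top(\tau+b),\qquad b=d+M_\theta(\dot e-\ddot q_d)+V_\theta(r-\dot q)-G_\theta-F_\theta.$$
As long as $\|r\|\le2\sqrt\kappa\,\omega$, both $e$ and $\dot e$ are $O(\omega)$, so $\|b\|<U$. Thus $r^\top M_\theta r$ decreases whenever $\|r\|\ge\omega$. Since $r(0)=0$, it follows that $\|r\|\le\sqrt\kappa\,\omega$ for all time. For small $\omega$ this gives (3). Hence $U^*\le2U_v+k_0+\bar d$.

*Step 3 (upper bound in terms of $U_1$).* In Theorem 1 take
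$$u=v,\quad\epsilon=\min\Big\{1,\frac{\bar v}{\sqrt\kappa v}-1\Big\},\quad\Delta=26(k_0+\bar d+U_1),\quad K=\frac{Hm\Delta}{U_0},\quad\phi_\tau=C_\epsilon H\Delta,$$
with a constant $H\ge2$. Then $\Psi=H\Delta$ and Assumption 2 holds. It remains to check $K\ge N+1$, which is immediate if $\bar d=0$.

If $\bar d>0$, then $\Delta/(13\bar d)\ge2+U_1/\bar d$. Also $26R/\Delta\le C_3H\max\{1,U_v/U_1\}$, with $C_3\ge1$ depending only on $\kappa$ and $\bar v/v$. Therefore
$$\frac Nm=1+\frac{\log(26R/\Delta)}{\log\big(\Delta/(13\bar d)\big)}\le\frac{U_1}{U_0}+\frac{\log(C_3H)}{\log2}.$$
On the other hand, $K/m\ge26HU_1/U_0$. So $K\ge N+1$ once $H$ is large enough in terms of $C_3$. Hence $U^*\le26C_\epsilon H(k_0+\bar d+U_1)$. ∎

**Corollary 1 (Growth with the Coriolis bound).** *Assume the hypotheses of Theorem 3.*

1. *If $\bar d=0$, then*
$$U^*\asymp k_0+v^2\min\{k_v,\ mk_{m_2}/\phi\}.$$
2. *If $\bar d>0$ and all other data are fixed, then for all sufficiently large $k_v$,*
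$$U^*\asymp\frac{mk_{m_2}v^2}{\phi}\cdot\frac{\log k_v}{\log\log k_v}.$$

*Proof.* If $\bar d=0$, then $U_1=U_0$. If $\bar d>0$, the equation $U_1=\Phi(U_1)$ shows that $U_1\to\infty$ and $U_1=O(\log k_v)$. It then gives $U_1\log U_1\sim U_0\log k_v$, so $U_1\sim U_0\log k_v/\log\log k_v$. ∎

**Remark 3.** The required torque stays bounded as $k_v\to\infty$ if the parameters are known (Remark 2) or if there is no disturbance. With three parameters and an arbitrarily small disturbance, it diverges. Theorem 3 also identifies a range in which a term of order $k_vv^2$, as in C1, is unavoidable: $k_v\phi\le mk_{m_2}$.

**Remark 4.** The improvement over a linear condition concerns the range where $k_v\phi/k_{m_2}$ is large compared with $m$, and the constants are not optimized. The controller computes geodesics and centroids online and may need a very small $h$, so it is not optimization-free. It keeps the error in its envelope but need not drive it to zero. The plants of Section IV satisfy Properties 1–3, but we do not claim that they describe a particular linkage.

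## VI. Conclusion

For a start from rest, exact state measurements and a speed limit above $\sqrt\kappa\,v$, adaptation can replace the linear Coriolis term of the feasibility condition by a term proportional to the number of unknown parameters. A fixed positive disturbance bound multiplies this term by order $\log k_v/\log\log k_v$. For $n\ge2$, $m\ge3$ and $\kappa>1$, no deterministic causal controller improves either order in the worst case. The sharp constants and the corresponding problem for randomized controllers are not settled here.
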